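# A NEWTON METHOD FOR SINGULAR AND NONSMOOTH SUBANALYTIC SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz and subanalytic, and let $\{\|f\|\le c\}$ be compact for some $c>\|f(x^0)\|$. We give a Newton method that uses only values of $f$ and of its generalized Jacobian, and needs no assumption on ranks, multiplicities, error bounds or the solution set. In exact arithmetic, and with probability one over the choice of one random point, it converges R-quadratically from $x^0$ to a Clarke stationary point of $\|f\|^2$. The limit solves $f(x)=0$ if the initial residual is small enough. Accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations, with a constant depending on the problem, the start and the random point. This rate is optimal. Already for one equation in two variables, no method has a constant independent of $f$, and no method attains the rate for all $C^\infty$ functions.

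## 1. Introduction

Notation: Norms are Euclidean, $S(x,r)$ is an open ball, and $\partial g$ is the Clarke subdifferential [8]. A point $x$ is *stationary* for $g$ if $0\in\partial g(x)$. It is *d-stationary* if the stronger condition $g'(x;v)\ge0$ holds for all directions $v$. An *evaluation* of $f$ at $x$ returns $f(x)$ and an arbitrary element $J$ of the Clarke Jacobian, which is the usual Jacobian if $f$ is $C^1$. It provides the value of $g=\frac12\|f\|^2$ and the subgradient $J^Tf(x)\in\partial g(x)$.

For a system $f(x)=0$ of $m$ equations in $n$ variables, Levin and Ben-Israel [15] studied the iteration
$$x^{k+1}=x^k-T_{x^k}f(x^k),\tag{1}$$
where $T_x$ is a $\{2\}$-inverse of the Jacobian, that is, $T_xJ_xT_x=T_x$. Under conditions on $T$ they proved quadratic convergence to a solution of $T_xf(x)=0$, see also [7]. Since such a point need not solve the system, they proposed raising the rank of $T$ gradually. This leaves a basic question. Can a method that sees only $f$ and its Jacobian keep the speed of Newton's method when nothing is assumed about the singularity?

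Fast convergence is known under regularity assumptions. Zeng [20] proved it for (1) at semiregular zeros. Yamashita and Fukushima [19] proved it for the Levenberg–Marquardt method under the error bound $\operatorname{dist}(x,f^{-1}(0))\le C\|f(x)\|$, and Hölder error bounds are studied in [1]. Without regularity, Newton's method may diverge [13]. For polynomial or analytic $f$, singularities can be removed by deflation, which uses higher derivatives [12], [14], or approached by the power series endgame of Morgan, Sommese and Wampler [18]. For nonsmooth $f$, the superlinear results known to us need nonsingular generalized Jacobians [3] or an error bound [6]. In nonsmooth minimization they need a nondegenerate structure at the solution [16], [17].

We answer the question for locally Lipschitz subanalytic systems. These include real analytic systems, locally Lipschitz semialgebraic systems, and the usual reformulations of inequalities and complementarity problems with analytic data.

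- One method reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations, for every such system with a compact level set as above (Theorem 2). The limit is stationary for $\|f\|^2$, and is a zero of $f$ if the initial residual is small (Corollary 1).
- No method has a better rate, the constant must depend on $f$, and subanalyticity cannot be replaced by smoothness (Theorem 3).

The method applies to any locally Lipschitz subanalytic function $g$. It follows a curve of d-stationary points of
$$\varphi_\lambda(x)=g(x)+\tfrac\lambda2\|x-p\|^2\tag{2}$$
as $\lambda\to0$, where $p$ is a random point. Each point of the curve lies on an unknown manifold, along which $\varphi_\lambda$ is smooth and across which it has a kink. We locate this manifold by steps of type (1), increasing the rank one row at a time. This gives a corrector whose radius of convergence is a power of $\lambda$ and whose cost stays bounded as $\lambda\to0$. Extrapolation then replaces $\lambda$ by $\lambda^2$.

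Several ingredients have precedents. Lemma 1 combines the genericity arguments of [11] with the use of Whitney's condition in [9]. Bundles of linearizations are used in [6], [16], and Newton steps along a hidden manifold in [17]. The extrapolation is the idea of [18]. What is new is a corrector that works along the whole curve without any description of the nonsmoothness, the resulting general theorem, and the lower bounds.

## 2. Convergence

Throughout this section and the next, $g:\mathbb R^n\to\mathbb R$ is locally Lipschitz and subanalytic. Its restriction to any ball is globally subanalytic, or *definable* for short. We use the following facts from [10].

**(D1)** Sets given by first order formulas in definable sets are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals, and discrete definable sets are finite. The boundary of a definable subset of a definable $n$-manifold has dimension less than $n$. A definable family of finite sets indexed by $\lambda>0$ consists, for small $\lambda$, of finitely many definable curves.

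**(D2)** A definable function of small $\lambda>0$ is a convergent series in $\lambda^{1/\nu}$, for some integer $\nu$, with finitely many negative powers. In a definable family of such functions, only finitely many leading exponents occur.

**(D3)** A definable set has a finite Whitney stratification by definable analytic manifolds.

For a manifold $M$ and $z\in M$, let $P_z$ and $P_z^\perp$ be the orthogonal projectors on the tangent and normal spaces. Let $\nabla_M$ be the gradient along $M$, and $\pi$ the nearest point map onto $M$.

**Lemma 1.** *Let $B$ be an open ball. There are a finite partition of $B$ into definable analytic manifolds, a rational $\alpha\in(0,1)$ and a null set $E\subset\mathbb R^n$ with the following property. For $p\notin E$ and all but finitely many $\lambda>0$, the function $\varphi=\varphi_\lambda$ has finitely many d-stationary points in $B$. If $\bar x$ is one of them and $M$ is the manifold containing it, then for some $\Gamma\ge2$, with $U=S(\bar x,1/\Gamma)$:*

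*(a) For $z\in M\cap U$, $y\in U$ and $\gamma\in\partial\varphi(y)$,*
$$|\varphi(z)-\varphi(y)-\langle\gamma,z-y\rangle|\le\Gamma\|z-y\|^{1+\alpha}.\tag{3}$$

*(b) For $z\in M\cap U$ and $\|v\|\le1/\Gamma$,*
$$\varphi(z+v)+\varphi(z-v)-2\varphi(z)\ge\Gamma^{-1}\|P_z^\perp v\|-\Gamma\|v\|^{1+\alpha},\tag{4}$$
$$\varphi(\bar x+v)\ge\varphi(\bar x)-\Gamma\|v\|^{1+\alpha}.\tag{5}$$

*(c) On $U$ the function $\varphi$ is $\Gamma$-Lipschitz, and the maps $\pi$, $\varphi\circ\pi$ and*
$$F(y):=y-\pi(y)+\nabla_M\varphi(\pi(y))\tag{6}$$
*are $C^2$, with first and second derivatives bounded by $\Gamma$. Moreover $F(\bar x)=0$ and $\|DF(\bar x)^{-1}\|\le\Gamma$.*

*Proof.* Apply (D3) to the graph of $g$ over $B$. Since $g$ is Lipschitz, the strata project diffeomorphically onto manifolds $M$ that partition $B$, and each $g|_M$ is analytic.

Let $z_0\in M$, and let $\rho>0$ be such that $M_0=M\cap\overline{S(z_0,\rho)}$ is compact. Define
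$$\omega(r)=\sup\left\{\frac{|g(z)-g(y)-\langle\gamma,z-y\rangle|}{\|z-y\|}:\ z\in M_0,\ y\in B,\ 0<\|z-y\|<r,\ \gamma\in\partial g(y)\right\}.$$
Every subgradient is a convex combination of limits of gradients taken in the open strata [8, Theorem 2.5.1]. So the supremum may be restricted to $y$ in those strata. Whitney's condition (b) and the compactness of $M_0$ then give $\omega(r)\to0$ as $r\to0$. By (D2) there is a rational $\alpha\in(0,1)$, independent of $M,z_0,\rho$, such that $\omega(r)\le r^\alpha$ for small $r$. This proves (a), since the quadratic term in (2) contributes $\frac\lambda2\|z-y\|^2$.

For $z\in M_0$ and small $v$, the same bound shows that $(g(z+\tau v)-g(z))/\tau$ has derivative at most $\tau^{\alpha-1}\|v\|^{1+\alpha}$ in absolute value, for almost all $\tau\in(0,1)$. Integrating,
$$|g(z+v)-g(z)-g'(z;v)|\le\|v\|^{1+\alpha}/\alpha.\tag{7}$$
At a d-stationary point of $\varphi$ this gives (5).

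The normal bundle of $M$ is a manifold of dimension $n$. On it define
$$\Psi(z,\xi)=z+\lambda^{-1}(\nabla_Mg(z)+\xi),$$
$$\mathcal A=\{(z,\xi):\ g'(z;v)\ge\langle\nabla_Mg(z)+\xi,v\rangle\ \text{ for all } v\}.$$
A point $z\in M$ is d-stationary for $\varphi_\lambda$ exactly when $p=\Psi(z,\xi)$ for some $(z,\xi)\in\mathcal A$. Call $(\lambda,p)$ *exceptional* if, for some $M$, the point $p$ is a critical value of $\Psi$ or the image of a boundary point of $\mathcal A$. For each $\lambda$ these $p$ form a null set, by Sard's theorem and (D1). By Fubini's theorem and (D1), each $p$ outside a null set $E$ has only finitely many exceptional $\lambda$.

Let $(\lambda,p)$ be nonexceptional. Then $\Psi^{-1}(p)$ is discrete, hence finite. Let $(\bar x,\bar\xi)\in\mathcal A$ be one of its points. It is interior to $\mathcal A$, so there is $\kappa>0$ such that $(z,P_z^\perp\bar\xi+\xi)\in\mathcal A$ for all $z\in M$ near $\bar x$ and all normal vectors $\xi$ with $\|\xi\|\le\kappa$. Hence
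$$g'(z;v)+g'(z;-v)\ge2\kappa\|P_z^\perp v\|,$$
and (4) follows from (7).

Finally, for $z\in M$,
$$\Psi\big(z,\lambda P_z^\perp(p-z)\big)=p+\lambda^{-1}\nabla_M\varphi(z).$$
Since $D\Psi(\bar x,\bar\xi)$ is invertible, the Hessian of $\varphi|_M$ at $\bar x$ is nonsingular. The map $DF(\bar x)$ equals this Hessian on the tangent space and the identity on the normal space. So (c) holds for large $\Gamma$. □

The method does not know $M$, and cannot evaluate $F$ directly. We now approximate $F$ using subgradients. Fix an integer $K\ge8$.

**Projection step.** Given $x$ and $\delta\in(0,1)$, set the tolerance $\epsilon=\delta^{1/K}$ and the radius $s=\delta/\epsilon$. Start with a matrix $W$ having no rows and an empty vector $b$.

1. For each vector $e$ in an orthonormal basis of $\ker W$, evaluate at $y^\pm=x\pm se$ to get $\gamma^\pm\in\partial\varphi(y^\pm)$. Form
$$\ell^\pm(y)=\varphi(y^\pm)+\langle\gamma^\pm,y-y^\pm\rangle,\qquad w=\gamma^+-\gamma^-.$$
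2. If some $\langle w,e\rangle$ exceeds $\epsilon$, choose $e$ for which it is largest. Append the row $w^T$ to $W$ and the entry $\ell^+(x)-\ell^-(x)$ to $b$, and return to 1.
3. Otherwise take $\gamma\in\partial\varphi(x)$ and output
$$x'=x-W^\dagger b,\qquad d=(I-W^\dagger W)\gamma.\tag{8}$$

Each new row raises the rank of $W$, so the step takes at most $n^2+n+1$ evaluations. It is a step (1) for the system of all the equations $\ell^+=\ell^-$ that were examined: $W^\dagger$, padded with zero columns, is a $\{2\}$-inverse of their Jacobian.

In the next two lemmas $\bar x,M,\alpha,\Gamma$ are as in Lemma 1. The symbol $O(a)$ denotes a quantity of norm at most $\Gamma^{c_0}a$, with $c_0$ depending only on $n$. We assume
$$K\ge8/\alpha,\qquad \epsilon=\delta^{1/K}\le\Gamma^{-c_1},\tag{9}$$
where $c_1=c_1(n)$ is sufficiently large. In particular $s^\alpha\le\epsilon^4$ and $s^{1+\alpha}\le\delta\epsilon^3$.

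**Lemma 2.** *Assume (9). Let $\|x-\bar x\|\le1/(4\Gamma)$, $z=\pi(x)$ and $\|x-z\|\le\delta$. Then*
$$x'=z+O(\delta\epsilon^3),\qquad d=\nabla_M\varphi(z)+O(\epsilon^4).$$

*Proof.* Let $u$ be a unit tangent vector at $z$, and let $z'=\pi(z+su)$. Then
$$z'-z=su+O(s^2),\qquad\varphi(z')-\varphi(z)=s\langle\nabla_M\varphi(z),u\rangle+O(s^2).$$
Applying (3) at $z$ and at $z'$ and subtracting, we get
$$P_z\gamma=\nabla_M\varphi(z)+O(\epsilon^4)\quad\text{for }\gamma\in\partial\varphi(y),\ \|y-z\|\le2s.\tag{10}$$
So every candidate row satisfies $P_zw=O(\epsilon^4)$. By (3) we also have
$$\ell^\pm(z)=\varphi(z)+O(\delta\epsilon^3).\tag{11}$$
Add these two relations and use $\|x-z\|\le\delta$. This gives
$$s\langle w,e\rangle=\varphi(z+se)+\varphi(z-se)-2\varphi(z)+O(\delta),$$
and by (4),
$$\langle w,e\rangle\ge\Gamma^{-1}\|P_z^\perp e\|-O(\epsilon).\tag{12}$$

Let $r$ be the codimension of $M$. While $W$ has fewer than $r$ rows, its kernel contains a unit normal vector. Some basis vector then has $\|P_z^\perp e\|\ge n^{-1/2}$. By (12) a row is appended, with $\langle w,e\rangle\ge1/(2\Gamma\sqrt n)$.

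Suppose now that $W$ has $r$ rows, and let $V$ have the $r$ selected vectors $e$ as columns. The matrix $WV$ is triangular. Its diagonal entries are at least $1/(2\Gamma\sqrt n)$, and all its entries are at most $2\Gamma$ in absolute value. Therefore
$$\|W^\dagger\|\le\|V(WV)^{-1}\|=O(1).$$
The orthogonal projectors $Q=I-W^\dagger W$ and $P_z$ have equal ranks, so
$$\|Q-P_z\|=\|W^\dagger WP_z\|=O(\epsilon^4).\tag{13}$$
Every further candidate has $\langle w,e\rangle=\langle Qw,e\rangle=O(\epsilon^4)$, which is below the tolerance. Thus the step stops at rank $r$.

Subtracting the relations (11) gives $b+W(z-x)=O(\delta\epsilon^3)$. Hence
$$x'-z=Q(x-z)+O(\delta\epsilon^3)=O(\delta\epsilon^3),$$
by (13) and $P_z(x-z)=0$. The estimate for $d$ follows from (10) and (13). □

**Corrector.** For a point $y$, put $y_0=y$, $\delta_0=\delta$ and $L=\lceil2K\log K\rceil$. For $l=0,\dots,L$, apply the projection step to $(y_l,\delta_l)$, call its output $(y_{l+1},d_l)$, and put $\delta_{l+1}=\delta_l^{1+1/K}$. Define
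$$\widehat F(y)=y-y_L+d_L.$$
Given $(x,\delta)$, let $A$ be the matrix with columns $\frac2\delta\big(\widehat F(x+\frac\delta2e_i)-\widehat F(x)\big)$, where $e_1,\dots,e_n$ is the standard basis. The corrector returns
$$x^+=x-A^\dagger\widehat F(x),\qquad\delta^+=\delta^{1+1/K}.\tag{14}$$

**Lemma 3.** *Assume (9). If $\|x-\bar x\|\le\delta/2$, then $\|x^+-\bar x\|\le\delta^+/2$.*

*Proof.* Let $\|y-\bar x\|\le\delta$ and $\epsilon_l=\delta_l^{1/K}$. By induction, Lemma 2 applies to each $(y_l,\delta_l)$ and gives
$$\|y_{l+1}-\pi(y_l)\|=O(\delta_l\epsilon_l^3)\le\delta_{l+1}.$$
The distance from $\pi(y_l)$ to $\pi(y_{l+1})$ is at most twice the left side. Since $\delta_{l+1}\le\delta_l/2$, the points stay within $O(\delta)$ of $\bar x$, and $\pi(y_L)=\pi(y)+O(\delta\epsilon^3)$.

We have $\delta_L\le\delta^K$, so $\epsilon_L\le\delta$. With $H=DF(\bar x)$, Lemma 2 and Lemma 1(c) give
$$\widehat F(y)=F(y)+O(\delta\epsilon^3)=H(y-\bar x)+O(\delta\epsilon^3).$$
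This holds at all $n+1$ points used by the corrector. Hence $A=H+O(\epsilon^3)$ is invertible, and $\|x^+-\bar x\|=O(\delta\epsilon^3)\le\delta\epsilon/2$. □

**Doubling step.** Put $D=K^3$ and $N=3D$. Given $x$ and $t\in(0,\frac1{16}]$, let $\delta=t^D$ and
$$\tau_l=t-\frac{l\delta}{8N},\qquad l=0,\dots,N-1.$$
For each $l$, apply the corrector repeatedly to $\varphi_\lambda$ with $\lambda=\tau_l^K$, starting from $(x,\delta)$, until its second argument is at most $\delta^{3N}$. Call the resulting point $u_l$. Let $\mathcal D_K(x,t)$ be the value at $t^2$ of the polynomial of degree less than $N$ that takes the value $u_l$ at $\tau_l$.

The iteration is
$$x_{j+1}=\mathcal D_K(x_j,t_j),\qquad t_j=16^{-2^j},\qquad j=0,1,\dots\tag{15}$$

**Theorem 1.** *Let $B$ and $E$ be as in Lemma 1, and let $p\notin E$. Let $x(\lambda)\in B$ be a definable curve of d-stationary points of $\varphi_\lambda$, defined for small $\lambda>0$. There is an integer $\nu$ such that the following holds for every sufficiently large multiple $K$ of $\nu$. If*
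$$\|x_j-x(t_j^K)\|\le t_j^D/4\tag{16}$$
*holds for $j=0$, then:*

*(a) The iterates (15) satisfy (16) for all $j$.*

*(b) They converge to $x^*=\lim_{\lambda\to0}x(\lambda)$, which is stationary for $g$, and $\|x_j-x^*\|\le t_j^2$.*

*(c) Each iteration uses at most $Cn^3K^5\log^2K$ evaluations, where $C$ is an absolute constant.*

*Proof.*

**Part 1.** For small $\lambda$ the curve lies in a single manifold $M$. The conditions on $\Gamma$ in Lemma 1 are first order conditions on $(\lambda,\Gamma)$, and they persist when $\Gamma$ increases. The infimum of the admissible $\Gamma$ is therefore a definable function of $\lambda$. By (D2) there is $a>0$ such that we may take
$$\Gamma=\lambda^{-a}\quad\text{for all small }\lambda.\tag{17}$$

Also by (D2), $x(\lambda)=Y(\lambda^{1/\nu})$ with $Y$ holomorphic near $0$. Let $K$ be a large multiple of $\nu$, and put $X(t)=Y(t^{K/\nu})$. Then $X$ is holomorphic with $\|X-x^*\|\le1$ on the disc $|t|\le\frac34$, and $X(t)=x(t^K)$ for $0<t\le\frac1{16}$. Cauchy's estimates give
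$$\|X^{(i)}(t)\|\le2^i\,i!\qquad(i\ge1,\ 0\le t\le\tfrac1{16}).\tag{18}$$

**Part 2.** Assume (16) for some $j$, and write $t=t_j$, $\delta=t^D$. By (18) with $i=1$,
$$\|x_j-X(\tau_l)\|\le\delta/2\quad\text{for all }l.$$
Since $\tau_l\ge t^2$, (17) gives $\Gamma\le t^{-2aK}$ at every node. On the other hand $\delta^{1/K}=t^{K^2}$. So (9) holds once $K\ge\max(8/\alpha,\,2ac_1)$, a condition independent of $j$. Repeated use of Lemma 3 gives
$$\|u_l-X(\tau_l)\|\le\delta^{3N}.$$

The nodes are at least $\delta/(8N)\ge\delta^2$ apart. Each Lagrange basis polynomial is therefore at most $\delta^{-2N}$ in absolute value at $t^2$, and the errors at the nodes contribute at most $N\delta^N\le\delta^3$. By (18), the error of interpolating the exact values is at most
$$2^N\prod_l|t^2-\tau_l|\le(2t)^N\le t^{3N/4}=\delta^{9/4}.$$
Thus $\|x_{j+1}-X(t^2)\|\le\delta^3+\delta^{9/4}\le\delta^2/4$, which proves (a).

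**Part 3.** We have $\|X(t)-x^*\|\le C't^{K/\nu}$ with $C'$ independent of $K$. Together with (a), this gives the estimate in (b) for large $K$. Since $\lambda(p-x(\lambda))\in\partial g(x(\lambda))$ and $\partial g$ has a closed graph, $0\in\partial g(x^*)$.

A corrector takes $(n+1)(L+1)$ projection steps. Each of the $3K^3$ nodes takes at most $\lceil2K\log(3N)\rceil$ correctors. This proves (c). □

## 3. Implementation

Theorem 1 needs a suitable $K$ and a point near the curve. Both can be found adaptively with the help of a slow method, whose rate plays no role.

Let $g$ be bounded below. A *base method* is a procedure that, for each $\lambda>0$, generates points $y^0=x^0,y^1,\dots$, each at the cost of finitely many evaluations, such that $\varphi_\lambda(y^i)\le\varphi_\lambda(x^0)$ and some cluster point is d-stationary for $\varphi_\lambda$. For example:

- If $g$ is $C^1$, as it is for analytic systems, use steepest descent with the Armijo rule.
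- If $g$ is convex, use the best points found by the subgradient method.
- In general, fix a sequence $w_0=0,w_1,\dots$ dense in the unit ball, and let $y^{i+1}$ be the best of the points $y^i+w_l$, $l\le i$. The values decrease to a limit, so every cluster point $y$ satisfies $\varphi_\lambda(y+w_l)\ge\varphi_\lambda(y)$ for all $l$. It is therefore a local minimizer.

Fix also unit vectors $v_0,v_1,\dots$ having every unit vector as a cluster point.

**The adaptive method.** Draw $p$ from any distribution with a density. Go through the pairs $(K,i)$, with $K\ge8$ and $i\ge0$, in order of increasing $K+i$. For each pair make the following *attempt*.

Let $x_0$ be the $i$th point of the base method for $\lambda=16^{-K}$, and run (15). At iteration $j$, with $t=t_j$, $\lambda=t^K$ and $h=t^{K^2}$, test
$$\|x_{j+1}-x_j\|\le t,\tag{19a}$$
$$g(x_j)\le g(x^0)+t,\tag{19b}$$
$$\varphi_\lambda(x_j+hv_j)\ge\varphi_\lambda(x_j)-th.\tag{19c}$$
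If a test fails, pass to the next pair.

Let $x^1,x^2,\dots$ be the iterates of the successive attempts. The use of dense directions in (19c) to ensure stationarity comes from direct search [2].

**Theorem 2.** *Let $g$ be locally Lipschitz and subanalytic. There is a null set, depending only on $g$, such that the following holds for every $p$ outside it. Let $x^0$ be any point for which $\{g\le c\}$ is compact for some $c>g(x^0)$. Then, for any base method and any choice of subgradients:*

*(a) The adaptive method makes finitely many attempts.*

*(b) Its iterates converge to a stationary point $x^*$ of $g$, with $g(x^*)\le g(x^0)$.*

*(c) The number of evaluations per iteration is bounded, and for some $k_0$,*
$$\|x^k-x^*\|\le2\cdot16^{-2^{k-k_0}}\qquad(k\ge k_0).$$

*In particular, accuracy $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations.*

*Proof.* Exclude the null sets of Lemma 1 for the balls $S(0,r)$, $r=1,2,\dots$. Let $B$ be one of these balls that contains $\{g\le c\}$.

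**Part 1.** We show that some attempt never fails. Let $\mathcal S_\lambda$ be the set of d-stationary points of $\varphi_\lambda$ at which $\varphi_\lambda\le\varphi_\lambda(x^0)$. For small $\lambda$ it lies in $\{g\le c\}$. By Lemma 1 and (D1), it then consists of the values of finitely many definable curves.

Choose $K$ for which Theorem 1 applies to all these curves. There are arbitrarily large such $K$. The base method for $\lambda=16^{-K}$ has a cluster point in $\mathcal S_\lambda$. So for some $i$ its $i$th point satisfies (16), with $j=0$, for one of the curves.

In the attempt $(K,i)$, test (19a) holds by Theorem 1(b). If $\Lambda$ is a Lipschitz constant of $g$ on the points within distance $1$ of $B$, then
$$g(x_j)\le g(x^0)+\tfrac12t^K\|x^0-p\|^2+\Lambda t^D.$$
For large $K$ this gives (19b) for all $j$. By (5), (16) and (17),
$$\varphi_\lambda(x_j+hv_j)-\varphi_\lambda(x_j)\ge-\Gamma h^{1+\alpha}-\Gamma t^D=-h\left(t^{\alpha K^2-aK}+t^{K^3-K^2-aK}\right).$$
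For large $K$ this gives (19c) for all $j$. Only finitely many pairs precede $(K,i)$, which proves (a).

**Part 2.** Consider the last attempt actually made. It may precede the one found in Part 1, so we use only the fact that it passes every test.

By (19a) its iterates converge to a point $x^*$, and
$$\|x_j-x^*\|\le\sum_{l\ge j}t_l\le2t_j.$$
The cost of an iteration is bounded in terms of $n$ and $K$, whatever the values returned by the evaluations. This proves (c).

By (19b), $g(x^*)\le g(x^0)$. Let $v$ be a unit vector, and take a subsequence with $v_j\to v$. Dividing (19c) by $h$ and passing to the limit shows that the Clarke derivative satisfies $g^\circ(x^*;v)\ge0$. Hence $0\in\partial g(x^*)$. □

**Corollary 1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz and subanalytic.*

*(a) Suppose $\{\|f\|\le c\}$ is compact for some $c>0$. There is $c'>0$ such that, whenever $\|f(x^0)\|<c'$, the method for $g=\frac12\|f\|^2$ converges with probability one to a zero of $f$, at the rate of Theorem 2(c).*

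*(b) Without the compactness assumption, fix a ball $S(z,r)$ and append the equation $\max(0,\|x-z\|^2-r^2)=0$. Every zero of $f$ in the ball has a neighborhood from each point of which the method converges, with probability one and at the same rate, to a zero of $f$ in the closed ball.*

*Proof.* A Lipschitz definable function takes finitely many values at its stationary points [4]. Choose $c'<c$ below every positive value of $\|f\|$ at the stationary points of $g$ in $\{\|f\|\le c\}$. Then (a) follows from Theorem 2(b). The enlarged system in (b) has compact level sets, and its zeros are the zeros of $f$ in the closed ball. So (b) follows from (a). □

Theorem 2 also gives R-quadratic convergence to a minimizer for every finite convex subanalytic function whose set of minimizers is nonempty and bounded. No growth condition or knowledge of the optimal value is needed.

These results are asymptotic and assume exact real arithmetic, including roots. We give no bound on $K$ or $k_0$, and the general base method may need a number of evaluations exponential in $n$. The parameters were chosen to keep the proofs short, and no practical efficiency is claimed.

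## 4. Examples

Theorem 2 gives an error of at most $\exp(-q^j)$ after $j$ evaluations, for large $j$ and some $q>1$ depending on the problem. We now show that this is all that can be achieved.

Work on the square $\Omega=[-1,1]^2$. Let
$$\psi(x,y)=y+u(x,y),\qquad\chi(x)=x+v(x),$$
where $u,v$ are analytic near $\Omega$, with $C^1$ norms at most $\frac1{10}$ on $\Omega$. Consider the single equation
$$f(x,y):=\psi^2+\omega\big(\varrho(\chi)-\psi^2\big)=0.\tag{20}$$

**Example 1.** Take $\varrho(t)=t^{2k}$ and $\omega(t)=\max(0,t)^3$. Then $f$ is $C^2$ and subanalytic.

**Example 2.** Take $\omega(t)=e^{-1/t}$ for $t>0$ and $\omega(t)=0$ otherwise, and $\varrho(t)=\omega(t^2)$. Then $f$ is $C^\infty$.

In both examples $f$ has a unique zero $z^*$, given by $\psi=\chi=0$. Since $\nabla\psi$ and $\nabla\chi$ are independent, $\nabla f$ vanishes nowhere else. Outside the narrow region $\psi^2\le\varrho(\chi)$, an evaluation returns only $\psi^2$ and its gradient.

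Here a *method* is any rule that chooses points $z^1,z^2,\ldots\in\Omega$, each a Borel function of the values and gradients at the earlier ones. Approximations to $z^*$ are counted among these points.

**Theorem 3.** *Fix any method.*

*(a) For every $q>1$ there is $f$ as in Example 1 such that*
$$\|z^j-z^*\|\ge\exp(-q^j)\quad\text{for all large }j.\tag{21}$$

*(b) There is $f$ as in Example 2 for which (21) holds for every $q>1$.*

*Proof.*

**Part 1.** We use a randomized form of the interpolation argument of Brent, Winograd and Wolfe [5]. Take
$$u=\sum_{a,b\ge0}G_{ab}(x/2)^a(y/2)^b,\qquad v=\sum_{a\ge0}G_a(x/2)^a,$$
with independent standard Gaussian coefficients. These functions are almost surely analytic near $\Omega$, and they satisfy the $C^1$ bounds with positive probability.

Write $z^j=(x_j,y_j)$. Call $j$ *informative* if $\psi(z^j)^2\le\varrho(\chi(x_j))$. The answer at $z^j$ is determined by the value and gradient of $\psi$ there, together with those of $\chi$ if $j$ is informative.

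Fix $j$ and $I\subset\{1,\dots,j-1\}$. Run the method on the answers computed as though $I$ were the set of informative indices. This run observes adaptively chosen linear functionals of $u$ and $v$, so given these observations $\psi(z^j)$ and $\chi(x_j)$ are Gaussian.

The polynomial $P(z)=\prod_{i<j}\|z-z^i\|^2$ is annihilated by the observed functionals of $u$. Its coefficients in the basis $(x/2)^a(y/2)^b$ have Euclidean norm at most $18^j$, by Parseval's identity on the torus $|x|=|y|=2$. The conditional standard deviation of $\psi(z^j)$ is therefore at least $18^{-j}P(z^j)$. The same argument applies to $\chi(x_j)$, with the polynomial $\prod_{i\in I}(x-x_i)^2$.

A Gaussian variable has absolute value less than $4^{-j}$ times its standard deviation with probability at most $4^{-j}$. Sum over the sets $I$ and apply the Borel–Cantelli lemma. Almost surely, the actual run satisfies, for some $c>0$ and all $j$,
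$$|\psi(z^j)|\ge c\,72^{-j}\prod_{i<j}\|z^j-z^i\|^2,\qquad
|\chi(x_j)|\ge c\,72^{-j}\!\!\prod_{\substack{i<j\\ \text{informative}}}\!\!|x_j-x_i|^2.\tag{22}$$
None of these values is zero, since a vanishing product means that an earlier value is repeated. Fix $u,v$ satisfying (22) and the $C^1$ bounds.

**Part 2.** Define the positive numbers
$$a_j=\log\frac4{|\chi(x_j)|},\qquad b_j=\log\frac4{|\psi(z^j)|}.$$
Both $\chi$ and $\psi$ are $2$-Lipschitz. So $a_j\ge a_i+1$ implies $|x_j-x_i|\ge e^{-a_i}$, and $b_j\ge b_i+1$ implies $\|z^j-z^i\|\ge e^{-b_i}$. It follows that, for some $C\ge1$,
$$a_j\le Cj+2\sum_{\substack{i<j\\ \text{informative}}}a_i.\tag{23}$$
Indeed, this is immediate if $a_j<a_i+1$ for an index in the sum, and otherwise it follows from (22). In the same way, if $R$ is any set of indices $i<j$ with $a_j\ge a_i+1$, then
$$b_j\le Cj+2\sum_{i\in R}a_i+2\sum_{i<j,\ i\notin R}b_i.\tag{24}$$

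**Part 3.** Choose an integer $L$ with $(8L^2)^{1/L}<q$, and put $k=12L\,3^L$. This is the exponent used in Example 1. In Example 2 the function $\varrho(t)/t^{2k}$ is bounded for every $k$. So in both examples, after enlarging $C$,
$$a_j\le b_j/k+C/2\quad\text{for informative }j.\tag{25}$$

Consider a block of indices $J<j\le J+L$, and put
$$\Sigma=\Sigma_J=C(J+L)+\sum_{i\le J}a_i.$$
The block has $L$ members. Hence there is $\theta\in[\Sigma,\Sigma+L]$ such that none of its $a_j$ lies in $(\theta,\theta+1]$. Call an index of the block *deep* if $a_j>\theta+1$. All other indices up to $J+L$ have $a_i\le\theta\le2\Sigma$.

For a deep $j$, apply (24) with $R$ the set of earlier indices that are not deep:
$$b_j\le6L\Sigma+2\sum_{i<j,\ i\text{ deep}}b_i.$$
By induction $b_j\le6L\,3^L\Sigma$. If $j$ were informative, (25) would give $a_j\le\Sigma$, which is impossible for a deep index. So every informative index of the block has $a_j\le2\Sigma$.

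Now (23) gives $a_j\le6L\Sigma$ throughout the block, and therefore
$$\Sigma_{J+L}\le8L^2\,\Sigma_J.$$
Thus $a_j$ is at most a constant multiple of $(8L^2)^{j/L}$. Since $\|z^j-z^*\|\ge\frac12|\chi(x_j)|\ge e^{-a_j}$, this proves (21). In Example 2 the choice of $u,v$ did not depend on $q$, which proves (b). □

By Theorem 3(a), for every method and every $A$ there is a $C^2$ subanalytic equation in two variables that needs more than $A\log\log(1/\varepsilon)$ evaluations for all small $\varepsilon$. The rate of Theorem 2 is therefore optimal, and its constant cannot be bounded in terms of $m$ and $n$. By Theorem 3(b), no method attains this rate on all $C^\infty$ equations.

## References

[1] M. Ahookhosh, F.J. Aragón Artacho, R.M.T. Fleming and P.T. Vuong, *Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity*, Adv. Comput. Math. **45** (2019)

[2] C. Audet and J.E. Dennis, *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim. **17** (2006)

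[3] J. Bolte, A. Daniilidis and A.S. Lewis, *Tame functions are semismooth*, Math. Program. **117** (2009)

[4] J. Bolte, A. Daniilidis, A.S. Lewis and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim. **18** (2007)

[5] R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. **20** (1973)

[6] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, Math. Oper. Res. **49** (2024)

[7] X. Chen, M.Z. Nashed and L. Qi, *Convergence of Newton's method for singular smooth and nonsmooth equations using adaptive outer inverses*, SIAM J. Optim. **7** (1997)

[8] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983

[9] D. Davis, D. Drusvyatskiy and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832

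[10] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996)

[11] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016)

[12] M. Giusti and J.-C. Yakoubsohn, *Approximation numérique de racines isolées multiples de systèmes analytiques*, Ann. H. Lebesgue **3** (2020)

[13] A. Griewank and M.R. Osborne, *Analysis of Newton's method at irregular singularities*, SIAM J. Numer. Anal. **20** (1983)

[14] J.D. Hauenstein and C.W. Wampler, *Isosingular sets and deflation*, Found. Comput. Math. **13** (2013)

[15] Y. Levin and A. Ben-Israel, *A Newton method for systems of m equations in n variables*, Nonlinear Anal. **47** (2001), 1961–1971

[16] A.S. Lewis and C.J.S. Wylie, *A simple Newton method for local nonsmooth optimization*, arXiv:1907.11742

[17] R. Mifflin and C. Sagastizábal, *A VU-algorithm for convex minimization*, Math. Program. **104** (2005)

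[18] A.P. Morgan, A.J. Sommese and C.W. Wampler, *A power series method for computing singular solutions to nonlinear analytic systems*, Numer. Math. **63** (1992)

[19] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Suppl. **15** (2001)

[20] Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too*, arXiv:2101.09180
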